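# THE COST OF COUNTING BUMPS IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraiman and Meloche count the substantial modes of a density on the line by the crossings of $[-\epsilon,\epsilon]$ made by its derivative. Their count is the fewest modes left by a perturbation of slope at most $\epsilon$, a number $\rho_\epsilon$ that makes sense in any fixed dimension $d$. For densities on the unit cube with second derivatives bounded by one, polynomially many observations in $1/\epsilon$ give an estimate lying between $\rho_\epsilon$ and $\rho_{\epsilon/2}$. For $d\ge2$ we compute it in time $\exp\{O(\epsilon^{1-d})\}$ and show, under the randomized exponential time hypothesis, that no such estimate takes time $\exp\{o(\epsilon^{1-d})\}$. Polynomial time is recovered when $\epsilon/2$ is lowered to $\epsilon^2\log^{1/d}(1/\epsilon)$. Under the same hypothesis this order is optimal for $d\ge3$, and optimal up to a factor $\log^{1/2}(1/\epsilon)$ for $d=2$.

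*Key words and phrases:* Substantial modes, multivariate densities, confidence intervals, computational lower bounds.

## 0. Introduction

We ask whether the method of Fraiman and Meloche (1999) for counting modes can be taken beyond the real line. Donoho (1988) had shown that the number of modes $\rho^*$ admits only one-sided nonparametric inference. Fraiman and Meloche obtained two-sided intervals by counting only the modes at which the derivative crosses all of $[-\epsilon,\epsilon]$. In their Remark 0 they give ease of computation as an advantage of this notion.

Let $Q=[0,1]^d$, with $d$ fixed, and let $\mathcal F$ be the set of $C^2$ densities on $Q$ whose second partial derivatives are bounded in absolute value by one. We call $u$ $\epsilon$-Lipschitz if $|u(x)-u(y)|\le\epsilon|x-y|_1$, and we put

$$\rho_\epsilon(f)=\min\{\rho^*(f+u):u\text{ is }\epsilon\text{-Lipschitz}\}.$$

This is the number of modes of which one can be certain when the gradient is known to within $\epsilon$. For $d=1$ it is the count of Fraiman and Meloche (Lemma 1.1). Their basic inequalities hold in every dimension: if $\hat f-f$ is $\epsilon/4$-Lipschitz, then

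$$\rho_{2\epsilon}(f)\le\rho_{3\epsilon/2}(\hat f)\le\rho_\epsilon(f)\le\rho_{\epsilon/2}(\hat f)\le\rho_{\epsilon/4}(f).\tag{0.1}$$

The second and fourth terms are the ends of their confidence interval. We show that the obstacle to using such intervals for $d\ge2$ is computational, and that it affects every procedure with comparable guarantees.

Derivatives have been used to assess multivariate modes by Godtliebsen *et al.* (2002) and Genovese *et al.* (2016), among others. The work closest to ours is in computational topology. Bauer *et al.* (2017) study, on the line, the distance to the functions with $k$ modes in a general metric, and remark that not every metric lends itself to computation. When the *values* of the perturbation are bounded, the number of maxima can be minimized in polynomial time (Bauer *et al.* (2012), Gray *et al.* (2012)). Gray *et al.* also show that minimizing maxima and minima together on a fixed triangulation is NP-hard, and Assif and Baryshnikov (2025) show the same for minimal decompositions into unimodal summands. We know of no earlier computational lower bound for a tolerance on the gradient.

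Section 1 contains the definitions. In Section 2 we construct estimates that lie between $\rho_\epsilon(f)$ and $\rho_\eta(f)$, for $\eta\le\epsilon/2$, from $O(\epsilon^{-d-4}\log(1/\epsilon))$ observations. Sections 3 and 4 give explicit hard densities and deduce lower bounds under the randomized exponential time hypothesis. Section 3 shows that for $d\ge2$ and a fixed ratio $\eta/\epsilon$, the exponent $\epsilon^{1-d}$ in our running time is optimal. It also shows that confidence intervals computed in polynomial time are sometimes almost as long as the trivial interval. Section 4 treats $d\ge3$. It finds the exact order of $\eta$ at which polynomial time is lost, and shows that for a fixed ratio the cost of testing for $k$ substantial modes is $\epsilon^{-\Theta(k)}$. Section 5 collects some remarks.

## 1. General results

The letters $c$ and $C$ stand for positive constants that depend only on $d$, unless otherwise stated. The members of $\mathcal F$ and their gradients are bounded by $C$, since their affine Taylor polynomials are bounded in $\mathcal L^1(Q)$.

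A *hill* of a continuous function $g$ on a cube is a connected component of a set $\{g\ge t\}$. A *mode* is a hill on which $g$ is constant, and $\rho^*(g)$ is the number of modes. Distinct modes are disjoint, and every hill contains a mode through its highest point. Hence $\rho^*(g)$ is the largest number of disjoint hills.

LEMMA 1.1.

i) *For $\epsilon,\gamma\ge0$ we have $\rho_\epsilon\le\rho^*$, and $\rho_{\epsilon+\gamma}(f)\le\rho_\epsilon(g)$ whenever $f-g$ is $\gamma$-Lipschitz. Any family of functionals $r_\epsilon$ with these two properties satisfies $r_\epsilon\le\rho_\epsilon$.*

ii) *Let $d=1$, $f\in C^1[0,1]$ and $\epsilon>0$. Let $k$ be the largest number of disjoint intervals $[a,b]$ with $f'(a)<-\epsilon$ and $f'(b)>\epsilon$. Then $\rho_\epsilon(f)=k+1$.*

PROOF. The two properties follow from the definition. If $u$ is $\epsilon$-Lipschitz, then $r_\epsilon(f)\le r_0(f+u)\le\rho^*(f+u)$, which proves i).

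For ii), any admissible $f+u$ decreases strictly near $a$ and increases strictly near $b$. Its minimizers on the $k$ intervals therefore cut $[0,1]$ into $k+1$ pieces, each containing a hill. Conversely, let $g'=\mathrm{sg}(f')(|f'|-\epsilon)_+$, so that $g-f$ is $\epsilon$-Lipschitz. Between any two modes of $g$ the derivative is somewhere negative and later positive, so $\rho^*(g)\le k+1$. ∎

The number $k+1$ is the downcrossing count of Fraiman and Meloche, with the two outermost modes treated as in their Remark 1. Part i) says that $\rho_\epsilon$ is the largest count having the properties behind their Lemmas 2.1 and 2.2.

We define hills and modes in the same way for functions on a box in $\mathbb Z^d$. Two lattice points are neighbours if they differ by a coordinate vector $\mathbf e_i$. We write $\mathrm{sl}(G)$ for the largest absolute difference of $G$ between neighbours, and $\mathcal LG$ for the multilinear interpolation of $G$. A point *climbs* to a set $S$ if some path from it to $S$ has nondecreasing values of $G$. For $z\in V=\{0,\dots,N-1\}^d$, let $Q_z=(z+Q)/N$ and $g^\vee(z)=\max_{Q_z}g$.

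LEMMA 1.2.

i) *If every point climbs to $S$, then $\rho^*(G)\le|S|$.*

ii) $\rho^*(\lfloor G\rfloor)\le\rho^*(G)$ *and* $\rho^*(\mathcal LG)\le\rho^*(G)$.

iii) $\rho^*(g^\vee)\le\rho^*(g)$.

PROOF. A nondecreasing path cannot leave a mode, which gives i).

Every hill of $\lfloor G\rfloor$ is a hill of $G$. From any point one can reach a lattice point without decreasing $\mathcal LG$, by moving one coordinate at a time. Thus every hill of $\mathcal LG$ contains a hill of $G$. This gives ii).

For iii), let $Z$ be a mode of $g^\vee$ with value $t$. Take a component of $\{g\ge t\}$ that meets a cell of $Z$. The cells containing any one point form a connected subset of $V$, and hence so do the cells meeting this component. On these cells $g^\vee\ge t$, so they all belong to $Z$. Distinct modes of $g^\vee$ thus give disjoint hills of $g$. ∎

From now on $\epsilon$ tends to zero through the values $2^{-j}$. The second threshold $\eta=\eta(\epsilon)\in(0,\epsilon/2]$ is rational, nondecreasing in $\epsilon$, and computable in time polynomial in $1/\epsilon$.

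A *procedure* is a randomized algorithm that is given $\epsilon$ and can read the binary digits of i.i.d. observations from $f$, at one step per digit. Polynomial time means polynomial in $1/\epsilon$. A procedure is an $(\eta,\epsilon)$-*count* if its output satisfies

$$\mathcal P_f\{\rho_\epsilon(f)\le\hat\rho\le\rho_\eta(f)\}\ge\tfrac34\qquad\forall f\in\mathcal F.$$

It is an $(\eta,\epsilon)$-*test* if, given also $k$, it accepts with probability at least $3/4$ when $\rho_\eta(f)\le k$, and rejects with probability at least $3/4$ when $\rho_\epsilon(f)>k$, for all $f\in\mathcal F$.

Our lower bounds on time assume the randomized exponential time hypothesis. By the sparsification lemma of Impagliazzo *et al.* (2001), it implies the following statement, which is all we use.

**(H)** No randomized algorithm with bounded error decides the satisfiability of 3-CNF formulas with $s$ clauses in time $2^{o(s)}$.

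## 2. Histogram based estimates

Let $N=\kappa/\epsilon$, where $\kappa$ is a large power of two depending only on $d$, and put

$$\delta=\frac{\epsilon}{100N}=\frac{\kappa}{100N^2}.$$

Take $n=\lceil CN^{d+4}\log N\rceil$ observations, and let $H_z$ be $N^d$ times the fraction falling in $Q_z$. Choose a neighbour $z^i$ of $z$ in each direction $i$, and let $F(z)$ be the integer nearest to

$$\frac1\delta\Big\{H_z+\frac12\sum_{i=1}^d|H_{z^i}-H_z|\Big\}.$$

LEMMA 2.1. *Let $f\in\mathcal F$. With probability at least $0.9$, both of the following hold.*

i) *If $\mathrm{sl}(G-F)\le54$, then $\rho_\epsilon(f)\le\rho^*(G)$.*

ii) *For every $\eta$-Lipschitz $u$, the function $G_u=\lfloor(f+u)^\vee/\delta\rfloor$ satisfies $\rho^*(G_u)\le\rho^*(f+u)$, $\mathrm{sl}(G_u-F)\le54$ and*

$$|G_u(z)-F(z)-u(z/N)/\delta|\le2+100d\eta/\epsilon.$$

PROOF. By Bernstein's inequality, $\max_z|H_z-\mathcal EH_z|\le N^{-2}$ except with probability at most $2N^d\exp(-cnN^{-d-4})\le0.1$. A Taylor expansion at the centre of $Q_z$ then shows that the expression in braces is $f^\vee(z)+O(N^{-2})$. For large $\kappa$ it follows that $|F-f^\vee/\delta|\le1$.

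Comparing $f(x+\mathbf e_i/N)$ with $f(x)$ for $x\in Q_z$ gives

$$f^\vee(z+\mathbf e_i)-f^\vee(z)=N^{-1}\partial_if(z/N)+O(N^{-2}).\tag{2.1}$$

For i), put $g(x)=\delta\,\mathcal LG((N-1)x)$. Almost everywhere, $\partial_ig(x)$ is a convex combination of numbers $(N-1)\delta\{G(z+\mathbf e_i)-G(z)\}$ with $|z/N-x|=O(1/N)$. By (2.1), each of these is within $56N\delta+O(1/N)\le\epsilon$ of $\partial_if(x)$. So $g-f$ is $\epsilon$-Lipschitz, and Lemma 1.2 applies.

The first claim of ii) is also Lemma 1.2. Equation (2.1) holds for $(f+u)^\vee$ with an extra error of at most $\eta/N\le50\delta$. Hence $\{(f+u)^\vee-f^\vee\}/\delta$ has slope at most $51$, and the rounding and the error in $F$ add at most $3$. The last claim holds because $u$ varies by at most $d\eta/N$ on a cell. ∎

In particular, $\rho_\epsilon\le N^d=C\epsilon^{-d}$ on $\mathcal F$.

THEOREM 2.2. *Using $O(\epsilon^{-d-4}\log(1/\epsilon))$ observations, one can obtain*

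i) *an $(\eta,\epsilon)$-count in time $\epsilon^{-C}\exp\{C\epsilon^{1-d}\}$;*

ii) *an $(\eta,\epsilon)$-count in time $\epsilon^{-C}\exp\{C(\eta/\epsilon^2)^d\}$;*

iii) *an $(\eta,\epsilon)$-test in time $(C/\epsilon)^{dk+C}$.*

PROOF. We work on the event of Lemma 2.1. On it, the number

$$\hat\rho=\min\{\rho^*(F+U):U\text{ integer valued},\ \mathrm{sl}(U)\le54\}$$

lies between $\rho_\epsilon(f)$ and $\rho_\eta(f)$.

i) We compute $\hat\rho$ by the cut and count method of Cygan *et al.* (2011). A configuration consists of a function $U$ as above, with $U(0)=0$, and a map $\pi$ sending each point to itself or to a neighbour where $F+U$ is no smaller. Let $\nu$ be the number of components of the graph with edges $\{z,\pi(z)\}$.

Each component contains exactly one cycle of $\pi$, counting fixed points as cycles, and each mode contains a cycle. So $\nu\ge\rho^*(F+U)$. Equality holds if we select a point in each mode and let $\pi$ follow shortest nondecreasing paths to the selected set. Thus $\hat\rho=\min\nu$.

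A configuration is a set of triples $(z,U(z),\pi(z))$, drawn from a ground set of size $T\le N^C$. Give the triples independent uniform weights in $\{1,\dots,10T\}$. The isolation lemma of Mulmuley *et al.* (1987) says that any fixed nonempty family of subsets then has a unique lightest member with probability at least $0.9$. Apply it to the configurations with $\nu=\hat\rho$. Let $\Sigma_w$ be the sum of $2^\nu$ over all configurations of weight $w$. Every $\Sigma_w$ is divisible by $2^{\hat\rho}$, and when isolation succeeds, some $\Sigma_w$ is not divisible by $2^{\hat\rho+1}$. So these sums determine $\hat\rho$.

Now $\Sigma_w$ counts the configurations of weight $w$ together with a two-colouring of $V$ in which $z$ and $\pi(z)$ always agree. All the constraints are between neighbours. We can therefore count by dynamic programming in lexicographic order, remembering the accumulated weight and the data at the last $N^{d-1}$ points. These points form at most two connected sets, so the bound on $\mathrm{sl}(U)$ leaves at most $N^CC^{N^{d-1}}$ states.

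ii) By i) we may assume that $R=\lfloor\epsilon/(100d\eta)\rfloor\ge1$. Cut $V$ into $b=\lceil N/R\rceil^d\le C+C(\eta/\epsilon^2)^d$ blocks of side at most $R$. There are at most $3^b$ integer functions $w$ that are constant on blocks and have $w(0)=0$ and $\mathrm{sl}(w)\le1$. We output the minimum of $\rho^*(G)$ over all such $w$ and all $G$ with $|G-F-w|\le5$.

By Lemma 2.1 i), the output is at least $\rho_\epsilon(f)$. Let $u$ attain $\rho_\eta(f)$, with $u(0)=0$. The function $u(z/N)/\delta$ has slope at most $1/(dR)$. Rounding down its value at the first corner of each block gives an admissible $w$ within $2$ of it. Then $|G_u-F-w|\le5$, so the output is at most $\rho_\eta(f)$.

It remains to minimize $\rho^*(G)$ in polynomial time subject to $A-10\le G\le A$, where $A=F+w+5$. This is done by grayscale reconstruction (Vincent (1993)). Put

$$G^*(z)=\max\min\{A(z_0),\dots,A(z_{l-1}),A(z_l)-10\},$$

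the maximum being over the paths $z=z_0,\dots,z_l$ with $l\ge0$. This is a bottleneck path computation, and $A-10\le G^*\le A$. Let $Z$ be a mode of $G^*$ with value $t$. An optimal path from $Z$ stays in $Z$ and ends where $A-10\ge t$. A neighbour $z\notin Z$ has $t>G^*(z)\ge\min\{A(z),t\}$, so $A(z)<t$. Every admissible $G$ therefore has a hill inside $Z$, and $G^*$ is optimal.

iii) We decide whether $\hat\rho\le k$. For each nonempty $S\subset V$ with $|S|\le k$, we seek an integer function $G$ such that $-54dN\le G-F\le0$, $\mathrm{sl}(G-F)\le54$, and every hill meets $S$. The last two conditions say that $G$ is fixed by

$$T_1G(z)=\min\Big\{G(z),\ F(z)+54+\min_{z'\text{ neighbour of }z}(G-F)(z')\Big\}$$

and by

$$T_2G(z)=\max_{\text{paths from }z\text{ to }S}\ \min_{\text{path}}G.$$

Both maps preserve order and never increase a function. Apply them alternately, starting from $F$. The iterates stay above every solution. After polynomially many rounds they either stop at a solution or fall below $F-54dN$ somewhere, in which case there is none. This is the iteration used for max-atom systems by Bezem *et al.* (2008). There are at most $N^{dk}$ sets $S$ to try. ∎

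## 3. Lower bounds in two or more dimensions

Let $d\ge2$ and $B=4^{2d+1}$. We first turn a rational valued function $A:\{0,\dots,M\}^d\to[0,2B+2]$ into a density. For integer $j$ and $0\le t\le1$, put $\theta(j+t)=j+10t^3-15t^4+6t^5$, and let

$$\mathcal IA(y)=\mathcal LA(\theta(y_1),\dots,\theta(y_d)).$$

The map $\theta$ is a homeomorphism with $0\le\theta'\le2$, and its first two derivatives vanish at the integers. So $\mathcal IA$ is $C^2$, with second derivatives bounded by $C$. For a small rational constant $\lambda$, the function

$$f_A(x)=1+\frac{\lambda}{M^2}\Big\{\mathcal IA(Mx)-\int_Q\mathcal IA(Mt)\,dt\Big\}$$

belongs to $\mathcal F$ and exceeds $1/2$.

This density is piecewise polynomial with rational coefficients, so the masses of dyadic boxes can be computed exactly. A procedure of running time $T$ can therefore be simulated on $f_A$, to within $0.01$ in total variation, in time polynomial in $T$ and the size of $A$.

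Put $\sigma=\epsilon M/\lambda$. Two lattice sets *touch* if their $\ell^\infty$ distance is at most one. The *rim* of $Z$ consists of the lattice points outside $Z$ that touch it. A nonempty set $Z$ is a *trap* for $G$ if

$$G(z)<\max_ZG-d\sigma\qquad\text{for all }z\text{ in the rim of }Z.\tag{3.1}$$

LEMMA 3.1.

i) *If $\mathrm{sl}(U)\le\eta M/(2\lambda)$, then $\rho_\eta(f_A)\le\rho^*(A+U)$.*

ii) *There is a $U$ with $\mathrm{sl}(U)\le\sigma$ such that every family of traps for $A+U$, no two of which touch, has at most $\rho_\epsilon(f_A)$ members.*

PROOF. For i), use the perturbation $\lambda M^{-2}\mathcal IU(Mx)$ and Lemma 1.2.

For ii), let $u$ attain $\rho_\epsilon(f_A)$. Then $U(y)=M^2u(y/M)/\lambda$ is $\sigma$-Lipschitz. Given a trap $Z$, let $O$ be the set of points of $[0,M]^d$ at $\ell^\infty$ distance less than one from $Z$. If $y$ is on the relative boundary of $O$, then $\mathcal IA(y)$ is a convex combination of values $A(z)$ with $|z-y|_\infty<1$. These points $z$ lie in the rim, and $U(y)\le U(z)+d\sigma$. Hence $\mathcal IA(y)+U(y)<\max_Z(A+U)$, so $O$ contains a hill of $\mathcal IA+U$. Traps that do not touch give disjoint sets $O$. ∎

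When $2d\sigma<1$, condition (3.1) is automatic at a rim point $z$ that touches some $z'\in Z$ with $A(z)\le A(z')-1$. We call such a rim point *low*.

The difficulty comes from the fact that, for $d\ge2$, increments must sum to zero around loops. A *system* on a lattice box assigns to each edge $e=(p,p+\mathbf e_i)$ a nonempty set $S_e\subset\{-B,\dots,B\}$. A *solution* is a function whose increment along each edge $e$ lies in $S_e$. A related problem, phase unwrapping with the fewest discontinuities, was proved NP-hard by Chen and Zebker (2000).

LEMMA 3.2. *From a 3-CNF formula with $s$ clauses and an integer $J\ge1$, one can construct, in time polynomial in $sJ$, a system on $\{0,\dots,m\}^d$ with $1\le m\le CJ^{1/d}s^{1/(d-1)}$ and the following properties. If the formula is satisfiable, the system has a solution. If not, every real function has at least $J$ edges $e$ on which its increment is more than $1/5$ away from $S_e$.*

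PROOF. We first construct a system of side $O(s^{1/(d-1)})$ that is solvable exactly when the formula is satisfiable.

Let $d=2$. We use the standard reduction to one-in-three satisfiability (cf. Schaefer (1978)). For a variable with $t$ occurrences, take binary unknowns $y_1,\dots,y_{2t}$ with $y_l+y_{l+1}=1$. These give each occurrence its own copy of the variable and of its negation. A clause $\alpha\vee\beta\vee\gamma$ holds if and only if

$$\bar\alpha+p+q=1,\qquad\beta+q+r=1,\qquad\bar\gamma+r+w=1$$

can be solved in new binary unknowns $p,q,r,w$. We obtain equations $\sum_{j=1}^va_{ij}x_j=1$, $1\le i\le h$, with $h,v=O(s)$, $a_{ij}\in\{0,1\}$ and $\sum_ia_{ij}\le3$.

Put $b_{ij}=2+\sum_{i'\le i}a_{i'j}$. On $\{0,\dots,h\}\times\{0,\dots,v\}$, give the edge from $(i,j-1)$ to $(i,j)$ the set $\{0,b_{ij}\}$. Give the edge from $(i-1,j)$ to $(i,j)$ the set $\{0\}$ if $j=0$, the set $\{1\}$ if $j=v$, and $\{0,1\}$ otherwise.

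If $x$ solves the equations, then $u(i,j)=\sum_{j'\le j}b_{ij'}x_{j'}$ solves the system. Conversely, in any solution of the system, $u(i,j)-u(i,j-1)$ changes by at most one when $i$ increases by one. Since $b_{ij}\ge2$, it equals $b_{ij}x_j$ for a binary $x_j$ that does not depend on $i$. Summing over $j$ and subtracting consecutive rows gives $\sum_ja_{ij}x_j=1$. Finally we enlarge the rectangle to a square, giving the new edges the set $\{-B,\dots,B\}$. Solutions extend by projection onto the rectangle.

Let $d\ge3$. Take a grid of dimension $d-1$ and side $l=O(s^{1/(d-1)})$ with at least $3s$ points, and a Hamiltonian path in it. Place the $3s$ occurrences of variables along the path in two ways. In the first, the occurrences of each variable are consecutive. In the second, the occurrences in each clause are consecutive. Any permutation of this grid can be performed in $O(l)$ rounds of exchanges along disjoint edges (Alon *et al.* (1994)). Stack one copy of the grid for each stage of the passage from the first placement to the second, and enclose the stack in $\{0,\dots,m'-1\}^d$, with $m'=O(l)$.

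Put a bit at every point. Require that occurrences of the same variable agree in the first layer, that bits follow the exchanges from layer to layer, and that the clauses hold in the last layer. This can be done exactly when the formula is satisfiable, and each requirement involves only one point and its neighbours.

Label each point by a number in $\{0,\dots,L-1\}$, $L=2^{2d+1}$, listing the bits at the point and its neighbours. The requirements become a set of permitted labels at each point and a set of consistent pairs on each edge. Multiply the labels by $L$ at the points with odd coordinate sum. The difference of two neighbouring labels now determines both.

We define the system on $\{0,\dots,2m'-1\}^d$. The *ground* is the set of points with at least two odd coordinates. It is connected because $d\ge3$. The edges within the ground and the edges $(2p,2p+\mathbf e_i)$ get the set $\{0\}$. An edge between the ground and $2p+\mathbf e_i$ gets the permitted labels of $p$, with the sign given by its orientation. The edge $(2p+\mathbf e_i,2p+2\mathbf e_i)$ gets the differences of the consistent pairs for $(p,p+\mathbf e_i)$. Up to an additive constant, a solution vanishes on the ground and its values at the points $2p$ form a valid labelling. Every valid labelling arises in this way.

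In either case, suppose that all increments of a real function are within $1/5$ of their sets, and round them. Around a unit square, the signed sum of the rounded increments is an integer of absolute value at most $4/5$, and so is zero. The rounded increments are thus those of a solution. This proves the lemma for $J=1$. For general $J$, put $\lceil J^{1/d}\rceil^d$ copies side by side, each the mirror image of its neighbours, and give the joining edges the set $\{0\}$. ∎

THEOREM 3.3. *Let $d\ge2$. Given a 3-CNF formula with $s$ clauses, an integer $J\ge1$ and thresholds with*

$$\eta/\epsilon^2\ge CJ^{1/d}s^{1/(d-1)},\tag{3.2}$$

*one can construct, in time polynomial in $1/\epsilon$, a density $f_A\in\mathcal F$ and an integer $K$ such that*

$$\rho_\epsilon(f_A)=\rho_\eta(f_A)=K$$

*if the formula is satisfiable, and $\rho_\epsilon(f_A)\ge K+J$ otherwise.*

PROOF. Take the system of Lemma 3.2, and put

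$$b=8B+8,\qquad P=\Big\lfloor\frac{\lambda}{30dbm\epsilon}\Big\rfloor,\qquad R=P-b,\qquad M=mP+b.$$

If the constant in (3.2) is large, then $P\ge2b$ and $RM\ge c/(m\epsilon^2)$, and consequently

$$\sigma\le\frac1{15db},\qquad\frac BR\le\frac{\eta M}{2\lambda}.\tag{3.3}$$

The *junction* of $p\in\{0,\dots,m\}^d$ is the cube $Pp+\{0,\dots,b\}^d$. For each edge $e=(p,q)$ and each $a\in S_e$, create two *demands*, $(p,q,a)$ and $(q,p,-a)$. The demand $(p,q,a)$ asks that $u(q)-u(p)\ge a$. An edge has at most $4B+2$ demands, and we give them distinct odd numbers $o\in[3,b-3]$.

Each demand $(p,q,a)$ is represented by a *ridge* $z_0,\dots,z_{R+1}$. These are consecutive lattice points on the segment from $Pp+(o,\dots,o)$ to $Pq+(o,\dots,o)$, with $z_0$ the last point in the junction of $p$. Then $z_R$ and $z_{R+1}$ lie in the junction of $q$. Put

$$A(z_l)=B+1-\frac{al}R\quad(0\le l\le R),\qquad A(z_{R+1})=2B+2,$$

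and $A=0$ off the ridges. Note that $A\ge1$ on the ridges.

No two ridges touch. Parallel ridges lie on lines at least two apart, or on the same line at least $b-2$ apart. Modulo $P$, the $i$-th coordinate lies in $[b-1,P+1]$ on a ridge of direction $i$, and in $[3,b-3]$ on a ridge of any other direction. Let

$$K=\sum_e(3|S_e|-1).$$

For the lower bounds, take $U$ from Lemma 3.1 ii), and put $G=A+U$ and $u(p)=U(Pp)$. Each set $\{z_{R+1}\}$ is a trap, since its whole rim is low. This gives $2|S_e|$ traps for the edge $e$. If $u$ fails a demand by more than $1/5$, then on its ridge

$$G(z_R)-G(z_0)<-\tfrac15+2db\sigma\le-d\sigma.$$

All other rim points of $\{z_0,\dots,z_{R-1}\}$ are low, so this set is one more trap, and it does not touch $z_{R+1}$. Every $a\in S_e$ that is more than $1/5$ from the increment of $u$ gives one such demand, and at most one $a\in S_e$ is within $1/5$ of it. Hence $\rho_\epsilon(f_A)\ge K$ always, and $\rho_\epsilon(f_A)\ge K+J$ if the formula is unsatisfiable.

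Now let $u$ be a solution of the system. Let $\psi$ equal $j$ on $[jP,jP+b]$ and be linear between these intervals. Put

$$U(z)=\mathcal Lu(\psi(z_1),\dots,\psi(z_d)).$$

Then $\mathrm{sl}(U)\le B/R$. Along the ridge of $(p,q,a)$, the function $A+U$ is linear up to $z_R$, with total increase $u(q)-u(p)-a$, and it then steps up to $z_{R+1}$. Let $S$ consist of all the points $z_{R+1}$ and of the points $z_0$ of the failed demands. Then $|S|=K$, and every ridge point climbs to $S$.

From any other point we can reach a junction without decreasing $U$, one coordinate at a time. The function $U$ is constant on the junction, which contains a ridge point. Stopping at the first ridge point encountered, we get a path along which $A+U$ does not decrease. So every point climbs to $S$. By (3.3) and Lemmas 1.2 and 3.1, $\rho_\eta(f_A)\le K$. ∎

THEOREM 3.4. *Let $d\ge2$ and assume* (H).

i) *Put $W=(\eta/\epsilon^2)^{d-1}$. If $W/\log(1/\epsilon)\to\infty$, no $(\eta,\epsilon)$-count runs in time $\exp\{o(W)\}$. In particular, for a fixed ratio $\eta/\epsilon$, none runs in time $\exp\{o(\epsilon^{1-d})\}$.*

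ii) *Let $0<a<1$, and let a polynomial time procedure give an interval that covers $\rho_\epsilon(f)$ with probability at least $0.9$ for all $f\in\mathcal F$. Then for infinitely many $\epsilon$ there is an $f\in\mathcal F$ with $\rho_{2\epsilon}(f)=\rho_{\epsilon/4}(f)$ at which the interval has length at least $\epsilon^{a-d}$ with probability greater than $0.1$.*

PROOF. For i), given a formula, take $J=1$ and the largest $\epsilon=2^{-j}$ satisfying (3.2). Halving $\epsilon$ multiplies $\eta/\epsilon^2$ by at most four, so $W=O(s)$ and $\log(1/\epsilon)=o(s)$. Simulating the count on $f_A$ and comparing its output with $K$ would decide satisfiability in time $2^{o(s)}$.

For ii), apply Theorem 3.3 with the thresholds $\epsilon/4$ and $2\epsilon$ and with $J=\lceil\epsilon^{a-d}\rceil$. Condition (3.2) can be met with $1/\epsilon$ polynomial in $s$. Suppose the conclusion fails. For a large satisfiable formula, the upper end of the interval is then below $K+J$ with probability at least $0.8$. For an unsatisfiable one, this has probability at most $0.1$. Satisfiability would be decidable in randomized polynomial time. ∎

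The interval $[1,C\epsilon^{-d}]$ is valid without any data, so the exponent $d$ in part ii) cannot be increased. At the same densities, the interval in (0.1) is a single point whenever $\hat f-f$ is $\epsilon/4$-Lipschitz.

## 4. Lower bounds in three or more dimensions

For $d\ge3$ ridges can pass one another, and any graph can be built into a density. A set of vertices is *dominating* if every vertex belongs to it or has a neighbour in it.

THEOREM 4.1. *Let $d\ge3$. Given a graph with $v$ vertices and degrees at most $D-2$, and thresholds with*

$$\eta/\epsilon^2\ge CD^2v^{1/d},\qquad1/\epsilon\ge CD^2v^2,\tag{4.1}$$

*one can construct, in time polynomial in $1/\epsilon$, a density $f_A\in\mathcal F$ for which $\rho_\epsilon(f_A)$ and $\rho_\eta(f_A)$ both equal the smallest size of a dominating set.*

PROOF. Put $m=\lceil v^{1/d}\rceil$, $R=\lfloor\lambda/(96dDm\epsilon)\rfloor$ and $M=6Rm$. By (4.1),

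$$R\ge4Dv,\qquad\sigma\le\frac1{16dD},\qquad\frac1R\le\frac{\eta M}{2\lambda}.$$

Give the vertices $j=1,\dots,v$ distinct points $q_j\in6R\{0,\dots,m-1\}^d$. With $\mathbf 1=(1,\dots,1)$, let

$$c_j=q_j+3R\mathbf 1,\qquad\tau_j(z)=\min\{1,(2-|z-c_j|_\infty/R)_+\}.$$

The $\tau_j$ have separated supports, so any sum of distinct $\tau_j$ has slope at most $1/R$. They all vanish at any point with a coordinate in $[0,R]$ modulo $6R$.

Consider the pairs $(i,j)$ in which $j$ is a vertex and $i$ is $0$, or $j$, or a neighbour of $j$. Give them distinct *offsets* $o=2,4,\dots$, with consecutive offsets for the pairs having the same $j$. All offsets are at most $2Dv\le R-2$. We use four kinds of lattice sets.

- The *frame* of a pair with offset $o$ consists of the points with at least $d-1$ coordinates congruent to $o$ modulo $6R$. It is connected.
- The *tooth* of the pair $(i,j)$ is a path starting at the frame point $q_j+o\mathbf 1+3R\mathbf e_1$. It raises the coordinates $2,\dots,d-1$ by $3R$ in turn, and then raises the last coordinate until it reaches its *tip* $c_j+(o,\dots,o,-1)$. Its *foot* is the point $c_j+(o,\dots,o,-2R)$.
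- The *cap* of $j$ consists of the points $c_j+(y,0)$, where every coordinate of $y$ lies between the least and greatest offsets of the pairs $(\cdot,j)$.
- The *links* of $i$ join the points $(o,\dots,o,R+2i)$, as $o$ runs through the offsets of the pairs $(i,\cdot)$. Each link changes the first $d-1$ coordinates from one offset to the next, one coordinate after another.

For $0\le i\le v$, let $W_i$ be the union of the links of $i$ and of the frames and teeth of the pairs $(i,\cdot)$. It is connected.

No two of the sets $W_i$ touch. Indeed, a frame or tooth point has all its coordinates but at most one congruent to its offset modulo $3R$. As $d\ge3$, two such points with different offsets differ by at least two in some coordinate. A link point of $i$ has one coordinate equal to an offset of $i$, and its last coordinate lies in $[R,2R]$. Both are at least two away, modulo $3R$, from any offset not belonging to $i$, so the point touches no frame or tooth of another index. Links of different indices differ by at least two in the last coordinate.

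All coordinates of a cap point lie in $[3R,4R]$ modulo $6R$. It follows that the only points of $\bigcup W_i$ touching the cap of $j$ are the tips of the pairs $(\cdot,j)$. Each of these tips is a neighbour of a cap point.

Put $A=3$ on $W_0$ and on the caps, $A=2-\sum_j\tau_j$ on $W_1,\dots,W_v$, and $A=0$ elsewhere. The $\tau_j$ vanish on the frames, on the links, and on each tooth up to its foot. Along a tooth of $(\cdot,j)$, the function $\tau_j$ then rises monotonically to one, which is also its value on the cap.

Let $Y$ be a dominating set, and put $U=\sum_{j\in Y}\tau_j$. Let $S$ contain one point of the cap of each $j\in Y$. We check that every point climbs to $S$ for $A+U$.

On $W_0$ and the caps we have $A+U=3+U$, so each point climbs to the cap of some $j\in Y$, where the function is constant. On $W_i$, $i\ge1$, we have $A+U=2-\sum_{j\notin Y}\tau_j$. Each point climbs back to a frame, moves at level two to the tip of a pair $(i,j)$ with $j\in Y$, and steps up to the cap. From any remaining point, walk until $\tau_j>0$ for some $j\in Y$, then by a shortest path to $c_j$, and then by a shortest path to the cap. Along this walk $U$ does not decrease, and we stop at the first point where $A>0$. Hence $\rho_\eta(f_A)\le|Y|$.

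Conversely, take $U$ from Lemma 3.1 ii), and put $G=A+U$. Let $t_j$ be the increase of $U$ from the foot to the tip of the pair $(0,j)$. For any other pair $(i,j)$, the corresponding increase is within $4dD\sigma\le1/4$ of $t_j$. Let $Y=\{j:t_j>1/2\}$.

For $j\in Y$, take the cap of $j$ together with the part of the tooth of $(0,j)$ strictly beyond its foot. Its only rim point that is not low is the foot, where $G$ is more than $1/2$ below its value at the tip. So this set is a trap.

For a vertex $i$ not dominated by $Y$, take $W_i$ without its tips. Its only rim points that may fail to be low are those tips. At each of them,

$$G(\text{tip})-G(\text{foot})\le-1+\tfrac12+\tfrac14<-d\sigma.$$

So this set is a trap as well.

No two of these traps touch. Adding the undominated vertices to $Y$ therefore gives a dominating set of size at most $\rho_\epsilon(f_A)$. Since $\rho_\epsilon\le\rho_\eta$, the proof is complete. ∎

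THEOREM 4.2. *Let $d\ge3$ and assume* (H).

i) *A polynomial time $(\eta,\epsilon)$-count exists if $\eta/\{\epsilon^2\log^{1/d}(1/\epsilon)\}$ is bounded. None exists if this ratio tends to infinity.*

*Suppose further that $\eta\ge\epsilon^{2-a}$ for some $a>0$ and all small $\epsilon$.*

ii) *No $(\eta,\epsilon)$-test runs in time $T(k)\epsilon^{-o(k)}$, for any computable $T$.*

iii) *For some $c=c(a,d)>0$, no polynomial time procedure satisfies*

$$\mathcal P_f\{\rho_\epsilon(f)\le\hat\rho\le c\log(1/\epsilon)\,\rho_\eta(f)\}\ge\tfrac34$$

*for all $f\in\mathcal F$ and all small $\epsilon$.*

PROOF. The existence statement in i) is Theorem 2.2 ii). For the other statement, start with a formula with $s$ clauses. Replace the occurrences of each variable by copies joined in a cycle of implications, so that no variable occurs more than three times. Take a triangle for each variable, two of whose vertices represent its literals, and a vertex for each clause, joined to its literals. This graph has bounded degrees and $v=O(s)$ vertices. It has a dominating set of size equal to the number of variables exactly when the formula is satisfiable.

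Take the largest $\epsilon=2^{-j}$ satisfying (4.1). One of the two conditions fails at $2\epsilon$, and in either case $\log(1/\epsilon)=o(v)$. By Theorem 4.1, a polynomial time count would decide satisfiability in time $2^{o(s)}$.

Under the further assumption, (4.1) can be met for every graph with $1/\epsilon$ polynomial in $v$. Chen *et al.* (2006) show that deciding in time $T(k)v^{o(k)}$ whether there is a dominating set of size $k$ would give a subexponential algorithm for 3-CNF satisfiability. Their reduction is deterministic, so it applies equally to randomized algorithms. This gives ii). By Raz and Safra (1997) and the usual reduction from set cover, it is NP-hard to approximate the smallest size of a dominating set within a factor $c'\log v$, for some $c'>0$. This gives iii). ∎

## 5. Remarks

*Remark 0.* With $\eta=\epsilon^2$, Theorem 2.2 ii) gives $\rho_\epsilon(f)\le\hat\rho\le\rho^*(f)$ in polynomial time in every dimension. So Theorem 2.4 of Fraiman and Meloche, the lower confidence bound for $\rho^*$, has an efficient multivariate version on $\mathcal F$. Under (H), their two-sided Theorem 2.5 has none.

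*Remark 1.* Theorems 2.2, 3.3 and 4.1 are unconditional. Theorems 3.4 ii) and 4.2 iii) need only that satisfiability cannot be decided in randomized polynomial time. An exponent of the form (side length)$^{d-1}$ is familiar from geometric packing problems; see Marx and Sidiropoulos (2014).

*Remark 2.* The lower bounds do not depend on the details of the definition of $\rho_\epsilon$. The perturbations in Lemma 3.1 i) are $C^2$, and for small $\eta$ they leave a density once their mean is subtracted. One may therefore restrict the minimum to $C^2$ densities. One may also measure gradients in the Euclidean norm, by applying the constructions with $\eta/d$ in place of $\eta$.

*Remark 3.* Two questions remain open in the plane. We obtain polynomial time for $\eta=O(\epsilon^2\log^{1/2}(1/\epsilon))$, but exclude it only when $\eta/\{\epsilon^2\log(1/\epsilon)\}\to\infty$. We also do not know whether parts ii) and iii) of Theorem 4.2 hold for $d=2$.

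## REFERENCES

Alon, N., Chung, F. R. K. and Graham, R. L. (1994). Routing permutations on graphs via matchings, *SIAM J. Discrete Math.*, **7**, 513–530.

Assif P K, M. and Baryshnikov, Y. (2025). Minimal unimodal decomposition is NP-hard on graphs, arXiv:2510.05944.

Bauer, U., Lange, C. and Wardetzky, M. (2012). Optimal topological simplification of discrete functions on surfaces, *Discrete Comput. Geom.*, **47**, 347–377.

Bauer, U., Munk, A., Sieling, H. and Wardetzky, M. (2017). Persistence barcodes versus Kolmogorov signatures: detecting modes of one-dimensional signals, *Found. Comput. Math.*, **17**, 1–33.

Bezem, M., Nieuwenhuis, R. and Rodríguez-Carbonell, E. (2008). The max-atom problem and its relevance, *Lecture Notes in Comput. Sci.*, **5330**, 47–61.

Chen, C. W. and Zebker, H. A. (2000). Network approaches to two-dimensional phase unwrapping: intractability and two new algorithms, *J. Opt. Soc. Amer. A*, **17**, 401–414.

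Chen, J., Huang, X., Kanj, I. A. and Xia, G. (2006). Strong computational lower bounds via parameterized complexity, *J. Comput. System Sci.*, **72**, 1346–1367.

Cygan, M., Nederlof, J., Pilipczuk, M., Pilipczuk, M., van Rooij, J. M. M. and Wojtaszczyk, J. O. (2011). Solving connectivity problems parameterized by treewidth in single exponential time, *Proc. 52nd FOCS*, 150–159.

Donoho, D. L. (1988). One-sided inference about functionals of a density, *Ann. Statist.*, **16**, 1390–1420.

Fraiman, R. and Meloche, J. (1999). Counting bumps, *Ann. Inst. Statist. Math.*, **51**, 541–569.

Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2016). Non-parametric inference for density modes, *J. Roy. Statist. Soc. Ser. B*, **78**, 99–126.

Godtliebsen, F., Marron, J. S. and Chaudhuri, P. (2002). Significance in scale space for bivariate density estimation, *J. Comput. Graph. Statist.*, **11**, 1–21.

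Gray, C., Kammer, F., Löffler, M. and Silveira, R. I. (2012). Removing local extrema from imprecise terrains, *Comput. Geom.*, **45**, 334–349.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity?, *J. Comput. System Sci.*, **63**, 512–530.

Marx, D. and Sidiropoulos, A. (2014). The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems, *Proc. 30th SoCG*, 67–76.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion, *Combinatorica*, **7**, 105–113.

Raz, R. and Safra, S. (1997). A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP, *Proc. 29th STOC*, 475–484.

Schaefer, T. J. (1978). The complexity of satisfiability problems, *Proc. 10th STOC*, 216–226.

Vincent, L. (1993). Morphological grayscale reconstruction in image analysis: applications and efficient algorithms, *IEEE Trans. Image Process.*, **2**, 176–201.
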